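# Learning states of low Schmidt rank across all cuts from single-qubit measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

We study tomography of $n$-qubit states whose reduced density matrices all have rank at most $r$. This class contains the states that are $r$-sparse in an unknown product basis and all superpositions of $r$ arbitrary product states. It also contains states whose overlap with every product state is superpolynomially small. Known efficient algorithms for it use entangling gates. We show that every pure state in the class can be learned to trace-norm error $\varepsilon$ with $\mathrm{poly}(n,r,1/\varepsilon)$ copies and classical runtime, using single-qubit measurements without mid-circuit feed-forward. Purity is necessary: mixed states in the class can require $r^{\Omega(\log\log r)}$ copies in this measurement model. We complement the lower bound with a quasipolynomial-time algorithm for mixed states.

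## 1 Introduction

A generic $n$-qubit state has exponentially many parameters, so efficient tomography is possible only for structured classes. The simplest experiments rotate each qubit separately and then read out all qubits. It is therefore natural to ask which kinds of structure can be learned by such experiments.

Single-qubit measurements are well suited to states determined by their local marginals, such as outputs of shallow circuits [2, 3]. Long-range entanglement is harder, because a relative phase may be invisible in every proper marginal. Matrix product states (MPSs) can be learned efficiently even in this situation, but the general algorithms apply entangling gates [4, 5]. So do the algorithms for states with short linear decompositions [6] and the nearly optimal algorithm for sparse pure states in a known basis [7]. A fixed informationally complete local measurement can need exponentially many copies even to find the phase of a GHZ state [8].

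Lee, Jiang, and Sharma [1] showed that single-qubit measurements can learn states with at most $s$ nonzero density-matrix entries in an unknown product basis. Their algorithms run in polynomial time for constant $s$. For growing $s$ and arbitrary local bases, they obtain polynomial sample complexity with runtime $(ns/\varepsilon)^{O(n)}$. The latter result rests on the fact that every marginal of a sparse state is sparse.

This fact has a counterpart that does not refer to a basis. We say that $\rho$ has **marginal rank** at most $r$ if
$$\operatorname{rank}\rho_A\le r\qquad\text{for every }A\subseteq[n].$$
For a pure state, this bounds the Schmidt rank across every bipartition. Equivalently, the state is an MPS of bond dimension $r$ in every ordering of the qubits. Examples include:

- $r$-sparse states in any product basis;
- superpositions of $r$ product states, with no condition on their overlaps or coefficients, and limits of such superpositions;
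- permutation-symmetric pure states acted on by arbitrary unknown single-qubit operators, with $r=n+1$.

The class is much larger than the class of sparse states. Section 7.1 gives a pure state of marginal rank at most $4^k$ whose overlap with every product state is at most $1/\sqrt{k!}$. No product basis makes this state even approximately $\mathrm{poly}(r)$-sparse, so it cannot be learned efficiently by locating large matrix entries. We ask:

> *Is low rank across all cuts, by itself, enough for efficient learning from single-qubit measurements?*

### 1.1 Results

The answer is yes for pure states and no for mixed states.

We use the measurement model of [1]. Each copy is measured in a product basis. The basis may depend on earlier copies, but not on outcomes from the same copy.

**Theorem 1.1 (Pure states, Theorem 6.1).** *Every pure $n$-qubit state of marginal rank at most $r$ can be learned to trace-norm error $\varepsilon$, with high probability, from single-qubit measurements on $\mathrm{poly}(n,r,1/\varepsilon)$ copies and in $\mathrm{poly}(n,r,1/\varepsilon)$ classical runtime. The output is an MPS.*

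In particular, every superposition of polynomially many product states can be learned in polynomial time without entangling gates. Theorem 6.1 is somewhat more general. It applies to any MPS of bond dimension $r$ that is approximately of Schmidt rank $r$ across a $1/r$ fraction of all bipartitions.

**Theorem 1.2 (Mixed states, Theorems 7.1 and 7.2).** *Learning mixed states of marginal rank at most $r$ to constant error can require $r^{\Omega(\log\log r)}$ copies in the same model, already for $n=O(\log^2 r)$. Conversely, $n^{O(\log(2r/\varepsilon))}$ copies and classical runtime always suffice.*

| Setting | Sample complexity | Classical runtime |
|---|---|---|
| $s$-sparse, Algorithm 1 of [1] | $2^{O(s\log^2s)}(n/\varepsilon)^{O(s)}$ | $2^{O(s\log^2s)}(n/\varepsilon)^{O(s)}$ |
| $s$-sparse, Algorithm 2 of [1] | $\mathrm{poly}(n,s,1/\varepsilon)$ | $(ns/\varepsilon)^{O(n)}$ |
| Marginal rank $r$, pure | $\mathrm{poly}(n,r,1/\varepsilon)$ | $\mathrm{poly}(n,r,1/\varepsilon)$ |
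| Marginal rank $r$, mixed | $n^{O(\log(2r/\varepsilon))}$ | $n^{O(\log(2r/\varepsilon))}$ |
| Marginal rank $r$, mixed, lower bound | $r^{\Omega(\log\log r)}$ | |

*Table 1. Learning from single-qubit measurements. In the first two rows, the product basis is arbitrary and unknown. The last three rows are proved here.*

### 1.2 Discussion

The lower bound also constrains how pure states can be learned. Our hard mixed states are marginals of pure states of marginal rank at most $r^2$. Hence Theorem 1.1 cannot be obtained by reconstructing the marginals of growing blocks from measurements on those blocks, as tree merging [1] does. Our algorithm keeps only a list of approximate locations for each intermediate marginal. It recovers long-range coherence at the end, when it can use the purity of the whole state.

Several ingredients have close antecedents. Our estimator extends the selected-entry tomography of [1]. Growing a list one coordinate at a time goes back to Goldreich and Levin [9]. Bakshi et al. [5] build covers of good product states in this way and truncate to low Hamming weight around them, using entangling measurements. Our local subroutine adapts sequential MPS tomography [4, 5], and our last step is a form of hard thresholding with relaxed rank [10]. The sampler in Section 5 uses the linear tilts of stochastic localization [11] and is related in spirit to conditioning on local measurements [12]. Its analysis uses the operator behind the Harrow–Montanaro product test [13].

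The results have limitations. The degree of the polynomial in Theorem 1.1 is a very large absolute constant, and we do not claim that the algorithm is practical. The output is an MPS even when the input has a sparse description. For mixed sparse states, our bound is only quasipolynomial. We also leave open the gap between the two bounds in Theorem 1.2.

Section 2 outlines the argument, and Section 3 collects basic tools. Section 4 constructs the measurements, and Section 5 constructs the classical sampler. Sections 6 and 7 treat pure and mixed states, respectively.

## 2 Technical overview

We call a product state $a$ a *center*. Let $N_a$ count spin flips relative to $a$, and define the *filter* $\Gamma_a=16^{-N_a}$. Since $\Gamma_a$ is a product operator, it preserves Schmidt ranks. It also suppresses components with more than logarithmically many flips. The filtered vectors $\Gamma_a\psi$ will play the role that individual matrix entries play for sparse states.

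### 2.1 Measuring filtered states

We show that product measurements can estimate any Frobenius-normalized linear functional of $\Gamma_a\rho\Gamma_a$ with a number of copies independent of $n$. This lets us learn $\Gamma_a\psi$ up to a phase.

For two different centers, our measurements see only a projection of $\Gamma_a\rho\Gamma_b$, obtained by symmetrizing the row and column indices on each qubit. If $\rho$ is pure, this operator has rank one, and symmetrization amounts to multiplying two polynomials. Bombieri's inequality shows that the product cannot be small, so the relative phase is visible. If $\rho$ is mixed, symmetrization can erase the coherence entirely. This is the source of the lower bound.

### 2.2 Finding the centers

We give a classical procedure that takes a description of a state $\sigma$ and samples a center. Suppose another state has noticeable overlap with $\sigma$ on a random subsystem. Then, with noticeable probability, the sampled filter has noticeable weight on both states (Theorem 5.1).

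We use this result twice. First, it shows that the filters with large weight on a low-rank state determine that state. Second, it lets us find these filters one qubit at a time. Appending a qubit increases the covering radius of the current list. We learn the state near the old centers and then resample, which resets the radius to a value independent of its previous value. Errors therefore do not accumulate between rounds.

Finally, we combine the filtered vectors by gradient steps, truncating the bond dimension after each step.

## 3 Preliminaries

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\langle X,Y\rangle=\operatorname{Tr}X^\dagger Y$. The marginal on the first $k$ qubits is $\rho_k$. Runtime counts arithmetic operations, and matrix decompositions are taken to cost polynomial time. Sums, products, contractions, and Schmidt decompositions of MPSs and matrix product operators (MPOs) then take time polynomial in $n$ and the bond dimensions [14]. All accuracy parameters lie in $(0,1)$.

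A **center** on the first $k$ qubits is a tuple $a=(a_1,\dots,a_k)$ of unit vectors in $\mathbb C^2$. We identify it with their tensor product. Set
$$q_{a_i}=I-a_ia_i^\dagger,\qquad N_a=\sum_iq_{a_i},\qquad \Gamma_a=\mu^{N_a},\qquad \mu=\tfrac1{16}.$$
Let $\Pi_{a,t}$ project onto $N_a\le t$. It is an MPO of bond dimension at most $t+1$. These operators act as the identity on any remaining systems. Define
$$d(a,b)=\sum_i\bigl(1-|\langle a_i,b_i\rangle|^2\bigr).$$
The function $\sqrt d$ is half the Euclidean distance between the lists of Bloch vectors, so it obeys the triangle inequality.

**Lemma 3.1 (Geometry of filters).** *For centers $a,b$ on the same qubits:*

1. $\|\Gamma_a\Gamma_b\|^2\le e^{-d(a,b)/2}$.
2. $\|\Gamma_a(I-\Pi_{b,t})\|^2\le2^{-t}e^{2d(a,b)}$.
3. *If $\|w\|\le1$, $\|\Gamma_aw\|\ge\eta$, and $d(a,b)\le R$, then* $\|\Gamma_bw\|\ge2^{-13}e^{-8R}\eta^9$.

*Proof.* For one qubit, the squared singular values of $\Gamma_a\Gamma_b$ sum to $1+\mu^4-(1-\mu^2)^2d$. The smaller is at least $\mu^4$, so the larger is at most $1-d/2$. Taking tensor products proves part 1.

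For one qubit we also have $\|q_a-q_b\|=\sqrt d$, and hence $q_b\preceq2q_a+2dI$. This gives $\Gamma_a(I+q_b)\Gamma_a\preceq(1+2d)I$. Taking tensor products yields $\Gamma_a2^{N_b}\Gamma_a\preceq e^{2d(a,b)}I$. Part 2 follows because $I-\Pi_{b,t}\preceq2^{N_b-t}$.

For part 3, take $t=\lceil\log_2(4e^{2R}/\eta^2)\rceil$. Part 2 gives $\|\Pi_{b,t}w\|\ge\|\Gamma_a\Pi_{b,t}w\|\ge\eta/2$. Thus $\|\Gamma_bw\|\ge\mu^t\eta/2$, and the claim follows from $2^t\le8e^{2R}/\eta^2$. ∎

**Lemma 3.2 (Truncation).** *Given an MPS $v$ with $\|v\|\le1$ and at most $n$ cuts, one can efficiently compute an MPS $\tilde v$ of bond dimension at most $D$ with $\|\tilde v\|\le1$ and the following property. For every unit MPS $\psi$ of bond dimension at most $r$,*
$$\|\psi-\tilde v\|^2\le\|\psi-v\|^2+2n\sqrt{r/D}.$$

*Proof.* At each cut in turn, keep the $D$ largest Schmidt terms. This operation can be realized by a projector on either side of the cut. It therefore increases neither the norm nor the Schmidt rank at any other cut of the chain. The removed vector has Schmidt coefficients at most $D^{-1/2}$, while those of $\psi$ sum to at most $\sqrt r$. Each step thus changes the inner product with $\psi$ by at most $\sqrt{r/D}$. Expanding the squared distance proves the claim. ∎

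We also use two standard inequalities. The first is gentle measurement (see [1, Section 3]). If $\tau\succeq0$, $\operatorname{Tr}\tau\le1$, and $P$ is a projector, then
$$\|\tau-P\tau P\|_1\le2\sqrt{\operatorname{Tr}(I-P)\tau}.\tag{1}$$
The second combines Uhlmann's theorem with the Powers–Størmer inequality [15]. For matrices $X,Y$ of the same shape,
$$\min_{V\text{ unitary}}\|X-YV\|_F^2\le\|XX^\dagger-YY^\dagger\|_1.\tag{2}$$

## 4 Filtered tomography

### 4.1 Estimating functionals of filtered states

Fix centers $a,b$. For each qubit, let $\Sigma_i$ be the Pauli operator along an axis perpendicular to the Bloch vectors of both $a_i$ and $b_i$. The vectors
$$|a,x\rangle=\bigotimes_i\Sigma_i^{x_i}a_i,\qquad|b,y\rangle=\bigotimes_i\Sigma_i^{y_i}b_i$$
form two orthonormal bases indexed by bitstrings. Write $X_{xy}=\langle a,x|X|b,y\rangle$. Let $\mathcal S$ be the orthogonal projection onto the operators whose entries are invariant under each exchange $x_i\leftrightarrow y_i$.

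**Theorem 4.1 (Filtered tomography).** *Let $\rho$ be any state, and let $X$ be a given MPO with $\|X\|_F\le1$. Each of*
$$\text{(i) }\ \langle X,\Gamma_a\rho\Gamma_a\rangle,\qquad\qquad\text{(ii) }\ \langle X,\mathcal S(\Gamma_a\rho\Gamma_b)\rangle$$
*can be estimated to error $\beta$ with probability at least $1-\delta$. The procedure uses single-qubit measurements on $O(\beta^{-6}\log(2/\delta))$ copies and polynomial classical runtime.*

*Proof.* In case (i), set $b=a$ and $\mathcal Z=\{(\pm1\pm\mathrm i)/\sqrt2\}$. In case (ii), set $\mathcal Z=\{\pm1\}$.

Consider one qubit and omit its index. We write matrices in the basis $(a,\Sigma a)$ and define
$$U=ba^\dagger+\Sigma ba^\dagger\Sigma,\qquad\Sigma_\zeta=\begin{pmatrix}0&\bar\zeta\\ \zeta&0\end{pmatrix}.$$
The unitary $U$ commutes with $\Sigma_\zeta$ for all $\zeta\in\mathcal Z$. Indeed, $U=I$ in case (i), and $\Sigma_\zeta=\pm\Sigma$ in case (ii).

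Independently on each qubit, draw a uniform sign $\xi$ and do one of the following.

- With probability $\mu$, draw $\zeta_0\in\mathcal Z$ uniformly and measure $\Sigma_{\zeta_0}$. For outcome $s=\pm1$, set $\zeta=s\zeta_0$. Let $\omega$ be the eigenvalue of $U$ on the observed vector.
- With probability $1-\mu$, draw $\zeta\in\mathcal Z$ uniformly, and draw a sign $s$ with mean $(\mu^2\xi-\mu)/(1-\mu)$. Measure in an eigenbasis of the unitary $U\operatorname{diag}(1,s)$. Let $\omega$ be the observed eigenvalue.

All bases are chosen before any outcome is seen, and $|\omega|=1$. For fixed $z=(\zeta,\xi)$, the measurement effects weighted by $\omega$ sum to $UO_z/(2|\mathcal Z|)$, where
$$O_z=\mu(I+\Sigma_\zeta)+\operatorname{diag}(1-\mu,\ \mu^2\xi-\mu)=\begin{pmatrix}1&\mu\bar\zeta\\ \mu\zeta&\mu^2\xi\end{pmatrix}.$$
Now let $z=(z_i)_i$ and $Y=\Gamma_a\rho\Gamma_b$. For every function $F$, it follows that
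$$\mathbb E\Bigl[\overline{F(z)}\prod_i\omega_i\Bigr]=\mathbb E_{z\text{ uniform}}\bigl[\overline{F(z)}\,h(z)\bigr],\qquad h(z)=\sum_{x,y}Y_{xy}\prod_i\chi_{x_iy_i}(z_i),\tag{3}$$
where $(\chi_{00},\chi_{01},\chi_{10},\chi_{11})=(1,\zeta,\bar\zeta,\xi)$. Function norms below refer to uniform $z$.

We next show that $\|h\|_4\le1$. The function $h$ is a multilinear polynomial in independent uniform signs. Bonami's inequality [16] gives $\|h\|_4^2\le\sum_S3^{|S|}|\hat h(S)|^2$. The weighted coefficients are obtained from the entries $\rho_{xy}$ by applying one linear map on each qubit. In orthonormal coordinates, this map is $\operatorname{diag}(1,\sqrt3\mu,\sqrt3\mu,\sqrt3\mu^2)$ in case (i). In case (ii), it is
$$(c_{00},c_{01},c_{10},c_{11})\mapsto\bigl(c_{00},\ \sqrt3\mu(c_{01}+c_{10}),\ \sqrt3\mu^2c_{11}\bigr).$$
Both maps are contractions, so $\|h\|_4\le\|\rho\|_F\le1$.

Define $F$ by the formula for $h$, with $X$ in place of $Y$. In case (ii), also replace $\chi_{01}$ and $\chi_{10}$ by $\zeta/2$. Orthogonality shows that $\|F\|_2\le1$ and that (3) equals the desired quantity. Each value $F(z)$ is an MPO contraction.

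Finally, replace $F(z)$ by zero whenever $|F(z)|>T:=4/\beta^2$. By Hölder's inequality, the resulting bias is at most
$$\|F\mathbf 1_{|F|>T}\|_{4/3}\,\|h\|_4\le\bigl(T^{-2/3}\|F\|_2^2\bigr)^{3/4}\le\beta/2.$$
The estimator is now bounded by $T$, and Hoeffding's inequality gives the stated number of copies. ∎

Taking $X=ab^\dagger$ in case (ii) estimates $\langle a|\rho|b\rangle$ for any two product states.

### 4.2 Learning a filtered state at a known center

**Lemma 4.2.** *Suppose $\operatorname{rank}\rho_j\le r$ for all $j\le k$, and let $u$ be a center on $k$ qubits. With probability at least $1-\delta$, single-qubit measurements yield $\hat\tau\succeq0$ with $\|\hat\tau-\Gamma_u\rho_k\Gamma_u\|_1\le\beta$. The output is a matrix on the span of at most $2r$ orthonormal MPSs. The copies and runtime are $\mathrm{poly}(k,r,1/\beta,\log(1/\delta))$.*

*Proof.* Let $\tau_j=\Gamma_{u_{\le j}}\rho_j\Gamma_{u_{\le j}}$. Then $\operatorname{rank}\tau_j\le r$, and tracing out qubit $j$ gives $\operatorname{Tr}_j\tau_j\preceq\tau_{j-1}$. Set $\beta'=\beta^2/(32k)$ and $W_0=1$.

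At step $j$, put $A_j=W_{j-1}\otimes I$ and $G_j=A_j^\dagger\tau_jA_j$. This matrix has size at most $2r$. Estimate its entries by Theorem 4.1(i), take the Hermitian part, and delete the negative eigenvalues. The last operation at most doubles the trace-norm error, so we can obtain $\hat G_j\succeq0$ with $\|\hat G_j-G_j\|_1\le\beta'$. Let $V_j$ contain the top $r$ eigenvectors of $\hat G_j$, or all of them if there are fewer. Set $W_j=A_jV_j$. Its columns are orthonormal MPSs of bond dimension at most $r$.

Since $\operatorname{rank}G_j\le r$, the choice of $V_j$ gives $\operatorname{Tr}(I-V_jV_j^\dagger)G_j\le2\beta'$. The leakage $\ell_j=\operatorname{Tr}(I-W_jW_j^\dagger)\tau_j$ therefore obeys
$$\ell_j=\operatorname{Tr}(I-A_jA_j^\dagger)\tau_j+\operatorname{Tr}(I-V_jV_j^\dagger)G_j\le\ell_{j-1}+2\beta'.$$
Return $\hat\tau=A_k\hat G_kA_k^\dagger$. By (1), its error is at most $\beta'+2\sqrt{2k\beta'}\le\beta$. ∎

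### 4.3 Relative phases between centers

For a polynomial $f=\sum_\alpha f_\alpha w^\alpha$, write $[f]^2=\sum_\alpha\alpha!\,|f_\alpha|^2$. Bombieri's inequality [17] states that $[fg]\ge[f][g]$ for homogeneous complex polynomials $f,g$ in any number of variables.

**Lemma 4.3 (Pure coherence survives symmetrization).** *Let $\psi$ be a unit vector on $n$ qubits, and let $a,b$ be centers on these qubits. If $\|\Gamma_a\psi\|,\|\Gamma_b\psi\|\ge\theta$, then*
$$\|\mathcal S(\Gamma_a\psi\psi^\dagger\Gamma_b)\|_F\ge2^{-18}\theta^8.$$

*Proof.* The operator $Y=\Gamma_a\psi\psi^\dagger\Gamma_b$ has entries $Y_{xy}=f_xg_y$, where $f_x=\langle a,x|\Gamma_a\psi\rangle$ and $g_y=\overline{\langle b,y|\Gamma_b\psi\rangle}$. Set $t=\lceil\log_2(16/\theta^2)\rceil$, and let $Y'$ retain the entries with $|x|,|y|\le t$. Then $\|Y-Y'\|_F\le2\mu^t$. Both truncated coefficient vectors have norm at least $\theta-\mu^t\ge\theta/2$.

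For $\alpha\in\{0,1,2\}^n$, put $c_\alpha=\sum_{x+y=\alpha}Y'_{xy}$. Let $n_1(\alpha)$ and $n_2(\alpha)$ count the ones and twos in $\alpha$. The map $\mathcal S$ averages the $2^{n_1(\alpha)}$ entries with $x+y=\alpha$, so
$$\|\mathcal SY'\|_F^2=\sum_\alpha2^{-n_1(\alpha)}|c_\alpha|^2.$$

Define the homogeneous polynomial
$$f=\sum_{|x|\le t}f_x\,w^x\,(w_0/\sqrt t)^{t-|x|},$$
and define $g$ in the same way. Since $j!/t^j\ge e^{-t}$ for all $j$, both $[f]^2$ and $[g]^2$ are at least $e^{-t}\theta^2/4$. Since $j!/t^j\le2^j$ for $j\le2t$,
$$[fg]^2\le\sum_\alpha|c_\alpha|^2\,2^{n_2(\alpha)}\,2^{2t-n_1(\alpha)-2n_2(\alpha)}\le4^t\|\mathcal SY'\|_F^2.$$
Bombieri's inequality now gives $\|\mathcal SY'\|_F\ge(2e)^{-t}\theta^2/4$. Using $2e<8$ and $16/\theta^2\le2^t\le32/\theta^2$, we obtain
$$\|\mathcal SY\|_F\ge8^{-t}\bigl(\theta^2/4-2^{1-t}\bigr)\ge8^{-t}\theta^2/8\ge2^{-18}\theta^8.\qquad∎$$

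**Corollary 4.4.** *Let $\psi$ be a unit MPS of bond dimension at most $r$. Let $\mathcal L$ be a nonempty list of centers on all $n$ qubits, with $\|\Gamma_u\psi\|\ge\theta$ for every $u\in\mathcal L$. With probability at least $1-\delta$, single-qubit measurements yield MPSs $y_u$ such that, for one common phase $\alpha$,*
$$\|y_u-\alpha\Gamma_u\psi\|\le\beta\qquad\text{for all }u\in\mathcal L.$$
*The copies and runtime are $\mathrm{poly}(n,r,|\mathcal L|,1/\theta,1/\beta,\log(1/\delta))$.*

*Proof.* Put $\kappa=2^{-36}\theta^{16}$ and $\beta'=\kappa\beta/7$. For each $u$, apply Lemma 4.2 with error $\beta'^2/2$, and let $x_ux_u^\dagger$ be the best rank-one approximation to its output. By (2), $\|x_u-\alpha_u\Gamma_u\psi\|\le\beta'$ for some phase $\alpha_u$. Projecting $x_u$ onto the unit ball preserves this bound.

Fix $b\in\mathcal L$. For each $u$, apply Theorem 4.1(ii) to the centers $u,b$, with $X=x_ux_b^\dagger$ and error $\beta'$. The result is within $3\beta'$ of
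$$\bar\alpha_u\alpha_b\,\|\mathcal S(\Gamma_u\psi\psi^\dagger\Gamma_b)\|_F^2.$$
This number has modulus at least $\kappa$ by Lemma 4.3. The phase of the estimate is thus within $6\beta'/\kappa$ of $\bar\alpha_u\alpha_b$. Multiplying $x_u$ by that phase gives $y_u$, with $\alpha=\alpha_b$. ∎

## 5 Sampling centers by linear tilts

### 5.1 Explicit procedure and result

The following procedure is entirely classical. Its input is a $k$-qubit state $\sigma$, and it runs in polynomial time when $\sigma$ is given as an MPO. Let $\mathsf P_1,\mathsf P_2,\mathsf P_3$ be the Pauli matrices. For $i=1,\dots,k$:

1. Compute $m_j=\operatorname{Tr}[\sigma(L_1\otimes\dots\otimes L_{i-1}\otimes\mathsf P_j\otimes I)]$ for $j=1,2,3$.
2. Let $a_i$ have Bloch vector $m/\|m\|$. If $m=0$, take $a_i=|0\rangle$.
3. Choose $j$ and a sign uniformly, and set $L_i=I\pm\frac12(\mathsf P_j-m_jI)$.

The output is $a=(a_1,\dots,a_k)$. For every outcome of the random choices,
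$$L_i\succeq0,\qquad\operatorname{Tr}[\sigma(L_1\otimes\dots\otimes L_i\otimes I)]=1.\tag{4}$$
To see this, assume (4) for the earlier steps. Then $m$ is the Bloch vector of a state, so $\|m\|\le1$ and $L_i\succeq0$. The definition of $m_j$ shows that the trace stays equal to one.

Define the averaged marginal
$$\mathcal E(\sigma)=2^{-k}\sum_{A\subseteq[k]}\sigma_A\otimes I_{A^c}.$$

**Theorem 5.1 (Common centers).** *There is an absolute constant $C\ge1$ such that, for all $k$-qubit states $\sigma$ and $\nu$, the center $a$ sampled from $\sigma$ satisfies*
$$\mathbb E_a\bigl[\operatorname{Tr}(\sigma\Gamma_a^2)\operatorname{Tr}(\nu\Gamma_a^2)\bigr]\ge\bigl(\operatorname{Tr}\nu\,\mathcal E(\sigma)\bigr)^C.$$

### 5.2 Proof of Theorem 5.1

Consider four copies of one qubit. Let $Q$ project onto the orthogonal complement of their symmetric subspace. Let $Q_{jl}\preceq Q$ be the singlet projector on copies $j,l$.

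**Lemma 5.2 (One step).** *Condition on the first $i-1$ steps, and write $L=L_i$, $q=q_{a_i}$, and $\Lambda=I-q/78$. Then*
$$\mathbb E[L\otimes L]\otimes\Lambda\otimes\Lambda\succeq I-Q/2.$$

*Proof.* Let $q_l$ denote $q$ on copy $l$. We have $\sum_j\mathsf P_j\otimes\mathsf P_j=I-4Q_{12}$ and $\sum_jm_j\mathsf P_j=\|m\|(I-2q)$. Therefore
$$\sum_j(\mathsf P_j-m_jI)^{\otimes2}=(1-\|m\|)^2I+2\|m\|(q_1+q_2)-4Q_{12}\succeq q_1-4Q_{12}.$$
It follows that
$$\mathbb E[L\otimes L]\succeq B:=I+\tfrac1{12}q_1-\tfrac13Q_{12},\qquad0\preceq B\preceq\tfrac{13}{12}I.$$
On the last two copies, $\Lambda\otimes\Lambda\succeq I-(q_3+q_4)/78$. The operator in the lemma is thus at least $B-(q_3+q_4)/72$.

The swap of copies $1$ and $l$ is $I-2Q_{1l}$. Hence $\|q_lx\|\le\|q_1x\|+2\|Q_{1l}x\|$ for every vector $x$, which implies $q_l\preceq3q_1+6Q$. Consequently,
$$B-\tfrac1{72}(q_3+q_4)\succeq I-\tfrac13Q-\tfrac16Q=I-Q/2.\qquad∎$$

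*Proof of Theorem 5.1.* Take four copies of the $k$-qubit system in the state $\Omega=\sigma\otimes\sigma\otimes\sigma\otimes\nu$. Let $\mathcal N$ be the sum of the projectors $Q$ over the $k$ sites.

Each factor $L_i\otimes L_i\otimes\Lambda_i\otimes\Lambda_i$ is positive semidefinite. Applying Lemma 5.2 conditionally at each site therefore gives
$$\mathbb E\bigotimes_i(L_i\otimes L_i\otimes\Lambda_i\otimes\Lambda_i)\succeq(I-Q/2)^{\otimes k}=2^{-\mathcal N}.$$
Take the expectation in $\Omega$. By (4), the first two copies each contribute a factor of one. With $\lambda=77/78$, we obtain
$$\mathbb E_a\bigl[\operatorname{Tr}(\sigma\lambda^{N_a})\operatorname{Tr}(\nu\lambda^{N_a})\bigr]\ge\operatorname{Tr}\Omega\,2^{-\mathcal N}.\tag{5}$$

Next, let $T=(I-Q_{14})(I-Q_{24})(I-Q_{34})$ on one site. It commutes with $Q$ and is the identity on the symmetric subspace. If $\|Tx\|=\|x\|$, then each of the three projectors fixes $x$, so $x$ is symmetric. Hence $\|TQ\|\le\kappa$ for an absolute constant $\kappa\in[1/2,1)$. We can thus write $T=\kappa^{Q/2}T'\kappa^{Q/2}$ with $\|T'\|\le1$, which gives
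$$|\operatorname{Tr}\Omega\,T^{\otimes k}|\le\operatorname{Tr}\Omega\,\kappa^{\mathcal N}.$$
The operator $(I-Q_{j4})^{\otimes k}$ is the average over $A\subseteq[k]$ of the swap of subsystem $A$ between copies $j$ and $4$. Tracing it against $\sigma$ on copy $j$ leaves $\mathcal E(\sigma)$ on copy $4$. Thus
$$\operatorname{Tr}\Omega\,\kappa^{\mathcal N}\ge\operatorname{Tr}\nu\,\mathcal E(\sigma)^3\ge\bigl(\operatorname{Tr}\nu\,\mathcal E(\sigma)\bigr)^3.\tag{6}$$

For a random variable $N\ge0$ and $0<s\le s'<1$, Jensen's inequality gives $\mathbb Es^N\ge(\mathbb Es'^N)^{\ln s/\ln s'}$. Apply this to the right side of (5) with $(s,s')=(1/2,\kappa)$. Apply it also to the total number of flips on copies $3$ and $4$, with $(s,s')=(\mu^2,\lambda)$. Together with (5) and (6), this proves the theorem with
$$C=3\cdot\frac{\ln(1/2)}{\ln\kappa}\cdot\frac{\ln\mu^2}{\ln\lambda}.\qquad∎$$

**Corollary 5.3 (Covering the heavy centers).** *For $0<\eta<1$, set $p=(\eta^2/8)^C$ and $R_0=2\ln(2/p)$. Draw $M=\lceil32p^{-2}\ln(2^{k+1}/\delta)\rceil$ independent centers from $\sigma$. With probability at least $1-\delta$, every center $b$ with $\operatorname{Tr}\sigma\Gamma_b^2\ge\eta^2/8$ satisfies $d(a,b)\le R_0$ for some sampled $a$.*

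*Proof.* The matrix Hoeffding inequality [18] bounds the probability that the sample mean of $\Gamma_a^2$ deviates from its expectation by $s$ in operator norm by $2^{k+1}e^{-Ms^2/8}$. We may therefore assume that the deviation is at most $p/2$.

For any $b$ as in the statement, $\langle b|\mathcal E(\sigma)|b\rangle=\operatorname{Tr}\sigma2^{-N_b}\ge\eta^2/8$. Theorem 5.1 gives $\mathbb E_a\langle b|\Gamma_a^2|b\rangle\ge p$. Some sampled $a$ thus satisfies
$$p/2\le\langle b|\Gamma_a^2|b\rangle\le\|\Gamma_a\Gamma_b\|^2\le e^{-d(a,b)/2}.\qquad∎$$

## 6 Learning pure states

### 6.1 Explicit algorithm and result

Put $\varepsilon_0=\varepsilon/8$. We assume the following about the unknown unit vector $\psi$.

- **(A1)** It has Schmidt rank at most $r$ across each prefix cut.
- **(A2)** For at least a $1/r$ fraction of the subsets $A\subseteq[n]$, it is within Euclidean distance $\varepsilon_0$ of a vector of Schmidt rank at most $r$ across $A$.

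Both conditions hold if $\psi$ has marginal rank at most $r$.

Set $\eta=(\varepsilon_0/r)^C$, take $R_0$ from Corollary 5.3, and define
$$\theta=2^{-13}e^{-8R_0}\eta^9,\qquad R_1=4\ln(4/\theta^2),\qquad R=2R_0+2R_1,$$
$$t=\lceil\log_2(4e^{2R+2}/\eta^2)\rceil,\qquad\gamma=2^{-13}e^{-8R}\eta^9,\qquad\beta=\varepsilon_0\gamma/2,\qquad D=\lceil rn^2/\beta^4\rceil.$$
The parameters $R_0,R_1,R,t$ are $O(\log(2r/\varepsilon))$. The reciprocals of $\eta,\theta,\gamma,\beta,\mu^t$ are $(2r/\varepsilon)^{O(1)}$.

**Step 1: Find the centers.** Let $\mathcal L_0$ contain the empty center. For $k=1,\dots,n$, do the following.

- **(a) Learn near the old centers.** Append $|0\rangle$ to each center in $\mathcal L_{k-1}$. For each resulting $u$, apply Lemma 4.2 with error $\mu^{2t}\eta^2/16$. From its output $\hat\tau_u$, form the MPO
$$\hat\sigma_u=\Pi_{u,t}\Gamma_u^{-1}\hat\tau_u\Gamma_u^{-1}\Pi_{u,t}.$$
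- **(b) Resample.** Whenever $\operatorname{Tr}\hat\sigma_u\ge\eta^2/8$, draw centers from $\hat\sigma_u/\operatorname{Tr}\hat\sigma_u$ as in Corollary 5.3.
- **(c) Prune.** For each sampled $a$, estimate $\|\Gamma_a\psi\|^2$ to error $\theta^2/4$ by measuring in the product basis containing $a$. Keep $a$ if the estimate is at least $3\theta^2/4$. Greedily select a maximal subset $\mathcal L_k$ of the kept centers with pairwise $d>R_1$.

**Step 2: Learn the filtered vectors.** Apply Corollary 4.4 to $\mathcal L_n$, with lower bound $\theta/2$ and error $\beta$. This gives MPSs $y_u$.

**Step 3: Combine the filtered vectors.** Start with $v=0$. While some $u\in\mathcal L_n$ has $\|y_u-\Gamma_uv\|>3\beta$:

- replace $v$ by $v+\Gamma_u(y_u-\Gamma_uv)$;
- rescale $v$ to unit norm if its norm exceeds one;
- truncate $v$ to bond dimension $D$ using Lemma 3.2.

Return $\hat\psi=v/\|v\|$. The algorithm reports failure if a list has more than $4/\theta^2$ elements or Step 3 exceeds $\beta^{-2}$ iterations.

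**Theorem 6.1 (Learning pure states).** *Suppose $\psi$ satisfies (A1) and (A2). With probability at least $1-\delta$, the algorithm outputs a unit MPS $\hat\psi$ with*
$$\|\hat\psi\hat\psi^\dagger-\psi\psi^\dagger\|_1\le\varepsilon.$$
*It uses only single-qubit measurements without feed-forward. Its number of copies and its classical runtime are $\mathrm{poly}(n,r,1/\varepsilon,\log(1/\delta))$.*

The next three lemmas assume that all randomized subroutines succeed. For use in Section 7.2, they also allow $\psi$ to include an unmeasured reference system as its last site. In either case, $\rho$ denotes the state of the $n$ qubits.

### 6.2 The lists stay short and complete

**Lemma 6.2.** *For every $k$, each $u\in\mathcal L_k$ has $\|\Gamma_u\psi\|^2\ge\theta^2/2$, and $|\mathcal L_k|\le4/\theta^2$. Moreover, every center $b$ on the first $k$ qubits with $\|\Gamma_b\psi\|\ge\eta$ satisfies $d(b,u)\le R$ for some $u\in\mathcal L_k$.*

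*Proof.* The first claim follows from Step 1(c).

For the second, let $m=|\mathcal L_k|$. Distinct elements of the list satisfy $\|\Gamma_u\Gamma_{u'}\|\le e^{-R_1/4}=\theta^2/4$ by Lemma 3.1(1). The operator $\sum_u\Gamma_u^2$ has the same norm as the block matrix $(\Gamma_u\Gamma_{u'})_{u,u'}$. Therefore
$$m\theta^2/2\le\Bigl\|\sum_u\Gamma_u^2\Bigr\|\le1+m\theta^2/4,$$
and $m\le4/\theta^2$.

We prove the covering claim by induction, the case $k=0$ being trivial. Suppose $\|\Gamma_b\psi\|\ge\eta$. Removing the last qubit of $b$ can only increase this norm. Some $u$ used in Step 1(a) therefore has $d(b,u)\le R+1$. Lemma 3.1(2) and the choice of $t$ give $\|\Gamma_b\Pi_{u,t}\psi\|\ge\eta/2$.

Since $\|\Pi_{u,t}\Gamma_u^{-1}\|\le\mu^{-t}$, we have $\|\hat\sigma_u-\Pi_{u,t}\rho_k\Pi_{u,t}\|_1\le\eta^2/16$. Hence
$$\operatorname{Tr}\hat\sigma_u\Gamma_b^2\ge3\eta^2/16,\qquad3\eta^2/16\le\operatorname{Tr}\hat\sigma_u\le17/16.$$
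Step 1(b) is thus run for $u$, and the normalized state gives $\Gamma_b^2$ expectation at least $3\eta^2/17>\eta^2/8$. By Corollary 5.3, some sampled $a$ has $d(a,b)\le R_0$.

Lemma 3.1(3) gives $\|\Gamma_a\psi\|\ge\theta$, so $a$ is kept. By maximality, some $u'\in\mathcal L_k$ has $d(a,u')\le R_1$. Finally, $d(b,u')\le(\sqrt{R_0}+\sqrt{R_1})^2\le R$. ∎

### 6.3 The filtered vectors determine the state

**Lemma 6.3.** *If $\|v\|\le1$ and $\|\psi-v\|\ge4\varepsilon_0$, then $\|\Gamma_u(\psi-v)\|\ge4\varepsilon_0\gamma$ for some $u\in\mathcal L_n$.*

No rank assumption is made on $v$.

*Proof.* Let $w=(\psi-v)/\|\psi-v\|$. Since $\|\psi-v\|^2\le2\operatorname{Re}\langle\psi,\psi-v\rangle$, we have $|\langle w,\psi\rangle|\ge2\varepsilon_0$.

Fix a subset $A$ satisfying (A2). Let $\psi'=\sum_{j\le r}s_j\,e_j\otimes f_j$ consist of the $r$ largest Schmidt terms of $\psi$ across $A$. Then $\|\psi-\psi'\|\le\varepsilon_0$, and Cauchy–Schwarz gives
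$$\varepsilon_0^2\le|\langle w,\psi'\rangle|^2\le r\sum_{j\le r}s_j^2|\langle w,e_j\otimes f_j\rangle|^2\le r\,\langle w|\rho_A\otimes I|w\rangle.$$
Averaging over $A$ yields $\langle w|\mathcal E(\rho)|w\rangle\ge\varepsilon_0^2/r^2$.

Apply Theorem 5.1 with $\sigma=\rho$ and with $\nu$ the state of $w$ on the $n$ qubits. Some center $a$ satisfies $\|\Gamma_a\psi\|\,\|\Gamma_aw\|\ge\eta$. Both factors are at most one, so each is at least $\eta$. Lemma 6.2 supplies $u\in\mathcal L_n$ with $d(a,u)\le R$, and Lemma 3.1(3) gives $\|\Gamma_uw\|\ge\gamma$. ∎

### 6.4 Convergence of the reconstruction

**Lemma 6.4.** *Suppose $\|y_u-\Gamma_u\psi\|\le\beta$ for all $u\in\mathcal L_n$. Then Step 3 stops after at most $\beta^{-2}$ iterations, with $\|\psi-v\|<\varepsilon/2$.*

*Proof.* Consider an iteration, and let $g=y_u-\Gamma_uv$. We have $\|g\|>3\beta$ and $\|\Gamma_u(\psi-v)-g\|\le\beta$. Thus
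$$\begin{aligned}\|\psi-v-\Gamma_ug\|^2&=\|\psi-v\|^2-2\operatorname{Re}\langle\Gamma_u(\psi-v),g\rangle+\|\Gamma_ug\|^2\\&\le\|\psi-v\|^2-\|g\|^2+2\beta\|g\|\\&\le\|\psi-v\|^2-3\beta^2.\end{aligned}$$
Projection onto the unit ball does not increase the distance to $\psi$. By (A1) and Lemma 3.2, truncation adds at most $2\beta^2$ to the squared distance. Each iteration therefore lowers $\|\psi-v\|^2$ by at least $\beta^2$, and its initial value is one.

At termination, $\|\Gamma_u(\psi-v)\|\le4\beta<4\varepsilon_0\gamma$ for every $u\in\mathcal L_n$. Lemma 6.3 implies $\|\psi-v\|<4\varepsilon_0=\varepsilon/2$. ∎

### 6.5 Proof of Theorem 6.1

Condition (A1) allows every application of Lemma 4.2. The list $\mathcal L_n$ is nonempty, by Lemma 6.3 with $v=0$. It meets the hypothesis of Corollary 4.4 by Lemma 6.2. After absorbing the common phase into $\psi$, Lemma 6.4 shows that $\psi$ lies within $\varepsilon/2$ of the line spanned by $v$. Therefore
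$$\|\hat\psi\hat\psi^\dagger-\psi\psi^\dagger\|_1=2\sqrt{1-|\langle\hat\psi,\psi\rangle|^2}\le\varepsilon.$$

It remains to count resources. Step 1 has $n$ rounds, each starting from at most $4/\theta^2$ centers. Each center produces polynomially many samples, and every requested accuracy is inverse polynomial. Step 2 has polynomial cost by Corollary 4.4. Step 3 performs at most $\beta^{-2}$ iterations on MPSs of polynomial bond dimension. There are polynomially many randomized subroutine calls in total. Dividing $\delta$ among them and taking a union bound completes the proof. ∎

## 7 Learning mixed states

### 7.1 A superpolynomial lower bound

For the centers $|0^n\rangle$ and $|1^n\rangle$, symmetrization removes the Pauli $\mathsf Z$ component on each qubit. We hide a coherence in these components, arranged so that no other product measurement sees it well either. The construction is a form of data hiding [19]. It uses the fact that the partial derivatives of the determinant span a small space [20].

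**Theorem 7.1.** *Let $k\ge3$, $n=k^2$, and $r=2\cdot4^k$. There are $n$-qubit states $\rho_+$ and $\rho_-$ with orthogonal supports and marginal rank at most $r$ that have the following property. Distinguishing them with probability $2/3$ by product measurements requires at least*
$$\tfrac13\sqrt{k!/2^k}=r^{\Omega(\log\log r)}$$
*copies. This holds for arbitrary single-qubit POVMs and arbitrary adaptivity between copies.*

*Proof.* Arrange the qubits in a $k\times k$ array. For a permutation $\pi$ of $[k]$, let $S_\pi=\{(j,\pi(j)):j\in[k]\}$. Define
$$K=\frac1{\sqrt{k!}}\sum_\pi\operatorname{sgn}(\pi)\bigotimes_{i\in S_\pi}\mathsf Z_i\bigotimes_{i\notin S_\pi}|0\rangle\langle1|_i.$$
The summands are orthogonal, so $\|K\|_1\ge\|K\|_F=2^{k/2}$.

*The states.* Identify $|x\rangle$ with the multilinear monomial containing the variables for which $x_i=1$. Let $V$ be the span of all minors of the $k\times k$ matrix of variables, including the empty minor $1$. This space is closed under differentiation, and $\dim V\le\sum_j\binom kj^2\le4^k$.

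The operator $K$ maps the basis vector with zero set $T$ to $\pm\partial_T\det/\sqrt{k!}$. Its range therefore lies in $V$. With $\mathsf X$ the bit flip, $K^\dagger=(-1)^k\mathsf X^{\otimes n}K\mathsf X^{\otimes n}$, so the range of $K^\dagger$ lies in $\mathsf X^{\otimes n}V$. These two spaces are orthogonal, because their Hamming weights are at most $k$ and at least $k^2-k$, respectively.

Take a singular value decomposition $K=\sum_js_je_jf_j^\dagger$ with $s_j>0$, and set
$$\rho_\pm=\frac1{2\|K\|_1}\sum_js_j(e_j\pm f_j)(e_j\pm f_j)^\dagger.$$
These are states with orthogonal supports, and $\rho_+-\rho_-=(K+K^\dagger)/\|K\|_1$.

*Marginal rank.* Fix $A$. The support of either marginal is spanned by the contractions of $e_j\pm f_j$ with computational basis vectors on $A^c$. For a vector in $V$, such a contraction takes a partial derivative and then sets all variables in $A^c$ to zero. The result lies in the image of $V$ under this fixed substitution, a space of dimension at most $4^k$. The same holds for $\mathsf X^{\otimes n}V$ after flipping bits. Each marginal thus has rank at most $2\cdot4^k$.

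*Indistinguishability.* Let $v=\bigotimes_iv_i$ be a unit product vector. Put $z_i=\langle v_i|\mathsf Z|v_i\rangle$ and $w_i=2\langle v_i|0\rangle\langle1|v_i\rangle$, so that $z_i^2+|w_i|^2=1$. Then
$$\langle v|K|v\rangle=\frac{2^{k-n}}{\sqrt{k!}}\det M,\qquad M_{jl}=z_{jl}\prod_{l'\ne l}w_{jl'}.$$
The squared norm of row $j$ is the probability that exactly one of $k$ independent events with probabilities $z_{jl}^2$ occurs. It is at most one, so Hadamard's inequality gives $|\det M|\le1$.

Any product POVM can be refined to rank-one product effects whose traces sum to $2^n$. The total variation distance between its outcome distributions on $\rho_+$ and $\rho_-$ is therefore at most
$$\frac{2^n\max_v|\langle v|K|v\rangle|}{\|K\|_1}\le\sqrt{2^k/k!}.$$
Couple the two experiments until their outcomes first differ. After $N$ adaptively measured copies, the transcripts have total variation distance at most $N\sqrt{2^k/k!}$. Success probability $2/3$ requires this distance to be at least $1/3$. ∎

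A learner with trace-norm error less than one distinguishes $\rho_+$ from $\rho_-$. This proves the lower bound in Theorem 1.2.

The construction also justifies two claims from the introduction. First, each $\rho_\pm$ can be purified with $2k+1$ additional qubits. The purification has marginal rank at most $2^{2k+1}r=r^2$. Second, the unit vector $\det/\sqrt{k!}\in V$ has marginal rank at most $4^k$. Its overlap with a unit product vector $\bigotimes_i(w_i|0\rangle+z_i|1\rangle)$ has modulus $|\det M|/\sqrt{k!}\le1/\sqrt{k!}$, by the same use of Hadamard's inequality.

### 7.2 A quasipolynomial algorithm

**Theorem 7.2.** *Let $n\ge2$, and let $\rho$ have marginal rank at most $r$. With probability at least $1-\delta$, single-qubit measurements without feed-forward yield an MPO state $\hat\rho$ with $\|\hat\rho-\rho\|_1\le\varepsilon$. The number of copies and the classical runtime are $n^{O(\log(2r/\varepsilon))}\operatorname{polylog}(2/\delta)$.*

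*Proof.* Let $\psi$ purify $\rho$ with a reference system $\mathbb C^r$. It satisfies (A1) and (A2). Step 1 measures only the qubits, and Step 3 is classical. It therefore suffices to replace Step 2.

Let $t'=\lceil\log_{16}(2/\beta)\rceil$. View $\psi$ as a $2^n\times r$ matrix, and stack the matrices $\Pi_{u,t'}\Gamma_u\psi$ for $u\in\mathcal L_n$ into one matrix $Y$. In the product bases of the centers, $Y$ is supported on a known set of at most $|\mathcal L_n|(n+1)^{t'}$ rows. Each entry of $YY^\dagger$ is a known factor of modulus at most one times a matrix element of $\rho$ between two product states.

Estimate these entries by Theorem 4.1(ii) to obtain a positive semidefinite matrix within $\beta^2/8$ of $YY^\dagger$ in trace norm. Its best rank-$r$ approximation $\hat Y\hat Y^\dagger$ is within $\beta^2/4$ of $YY^\dagger$. By (2), $\|\hat Y-YV\|_F\le\beta/2$ for some unitary $V$. Replace $\psi$ by the purification $\psi V$. The blocks $y_u$ of $\hat Y$ then satisfy
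$$\|y_u-\Gamma_u\psi\|\le\beta/2+\mu^{t'}\le\beta.$$
Each $y_u$ has at most $r(n+1)^{t'}$ nonzero amplitudes in a product basis, so it is an MPS of at most that bond dimension.

Run Step 3, normalize, and trace out the reference system. Lemma 6.4 and monotonicity of the trace norm give error at most $\varepsilon$. The resource bound follows from $t'=O(\log(2r/\varepsilon))$. ∎
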